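\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\Hi}{\mathbb H}
\newcommand{\K}{\mathbb K}
\newcommand{\e}{\varepsilon}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\kn}[1]{\|#1\|_{\Gamma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}

\begin{document}
\title[Convergence in total variation for linear processes]
{A trace class condition for convergence in total variation of Hilbert
space-valued linear processes under long range dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
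Let $S_n$ be the partial sums of
$X_k=\sum_{j\ge0}(j+1)^{-N}\e_{k-j}$, where $N$ is a bounded normal operator
and the i.i.d.\ innovations $\e_k$, together with $N$, generate a Hilbert
space. We ask whether the known central limit theorem for $n^{N-3/2}S_n$ holds
in total variation, and we work under the hypotheses of that theorem. If the
innovations lie in a finite-dimensional subspace and
$E\|\e_0\|^2(\log_+\|\e_0\|)^{1/2}<\infty$, it does if and only if $N+N^*-I$ is
of trace class. Otherwise every normalized sum is singular to the limit. The
innovations may take only two values while the limit is infinite-dimensional,
and the exponent $1/2$ cannot be lowered. In the trace class case we give a
necessary and sufficient condition for arbitrary innovations, and a rate under
a third moment condition. For finite-dimensional innovations in an
infinite-dimensional space, the joint law at two times is always singular to
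its limit.
\end{abstract}
\maketitle

\section{Introduction}
This paper concerns the linear process
\begin{equation}\label{process}
X_k=\sum_{j=0}^\infty (j+1)^{-N}\e_{k-j},\qquad k\in\Z,
\end{equation}
in a separable complex Hilbert space $\Hi$. Here $N$ is a bounded normal
operator, and the $\e_k$ are independent and identically distributed with
$E\e_0=0$ and $0<E\|\e_0\|^2<\infty$. We put $S_n=X_1+\dots+X_n$,
$\zeta_n(t)=S_{\lfloor nt\rfloor}+(nt-\lfloor nt\rfloor)X_{\lfloor nt\rfloor+1}$
and $H=\frac32I-N$.

Linear processes whose coefficients have summable norms obey the central limit
theorem with normalization $\sqrt n$ \citep{MPU}. Under long range dependence
one normalizes by operators. \citet{RS} treat self-adjoint exponents that
commute with the covariance of $\e_0$, and \citet{CR13,CR14} treat real
multiplication operators. \citet{D} obtains Gaussian limits for $n^{-H}S_n$ and
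$n^{-H}\zeta_n$ when $N$ is normal. Later work covers fractional ARMA models
\citep{DR}, sample autocovariances \citep{DZ} and nonlinear functions of
Gaussian sequences \citep{DRZ}. The limit theorems in these papers concern weak
convergence.

Weak convergence of $n^{-H}S_n$ says little about $S_n$ itself, because $n^H$
stretches different directions by different powers of $n$. It is therefore
natural to use a distance that is unchanged by invertible normalizations.

\begin{definition}
The total variation distance of two random elements is
$\tv(Y,Z)=\sup_B|P(Y\in B)-P(Z\in B)|$, where $B$ runs over the Borel sets. We
call $Y$ and $Z$ singular if $\tv(Y,Z)=1$.
\end{definition}

For i.i.d.\ sums in finite dimension, the central limit theorem holds in this
distance exactly when some partial sum has an absolutely continuous component
(see \citet{P} and \citet{BC}). That theorem does not extend to Hilbert space
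\citep{Bl}. Positive results in infinite dimension typically concern the laws
of particular functionals \citep{DLS}, or Berry--Esseen bounds under weak
dependence \citep{J}. We know of no earlier result on total variation for the
infinite-dimensional laws arising from \eqref{process}.

We show that, under the hypotheses of D\"uker's central limit theorem, the trace
of $N+N^*-I$ plays the decisive role. When it is finite, convergence in total
variation is equivalent to an integrability condition on $\e_0$, and no
smoothness is needed. Thus $\e_k=\pm\varphi$ can produce sums that have a
density with respect to an infinite-dimensional Gaussian measure. When the trace
is infinite on the reducing subspace generated by the innovations, and these are
finite-dimensional, the sums are singular to their limit. For
infinite-dimensional innovations and infinite trace we give an example of
convergence, but no criterion.

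The closest earlier result comes from function theory. If $\e_k=\xi_k\varphi$
with scalar $\xi_k$, then $X_0$ is a random Dirichlet series evaluated on the
spectrum of $N$, and our trace condition is the Blaschke condition for the
half-plane $\re z>\frac12$. \citet{S} proved that this condition describes the
bounded sequences on which a nonzero Dirichlet series with square summable
coefficients can vanish. For the absolute continuity of a single random series
with signs as coefficients, see \citet{R}. We use neither result. Our proofs
combine the replacement method of \citet{L}, a triangularization argument from
the theory of dissipative operators \citep{GK}, and the classical duality proof
of the M\"untz--Sz\'asz theorem.

Section~\ref{main} states the results and Section~\ref{appl} applies them to a
convolution operator. Section~\ref{prel} collects four lemmas, from which the
results are deduced in Section~\ref{proofs}. The lemmas are proved in the
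appendix.

\section{Main results}\label{main}
Let $\mathsf P$ be the spectral measure of $N$ and
$\nu(B)=E\|\mathsf P(B)\e_0\|^2$. The following assumptions are in force
throughout.
\begin{itemize}
\item[(A1)] $\mathsf P$ is carried by the strip $\frac12<\re z<1$, and
\[
\int\frac{\nu(dz)}{(1-\re z)^2(2\re z-1)}<\infty .
\]
\item[(A2)] No proper closed subspace that reduces $N$ contains $\e_0$ almost
surely.
\end{itemize}
Condition (A1) restates the hypothesis of \citet[Theorem 2.1]{D}. Condition (A2)
is achieved by shrinking $\Hi$. We call the innovations
\emph{finite-dimensional} if $\e_0$ lies almost surely in a finite-dimensional
subspace. This does not force $\dim\Hi<\infty$. Put
\[
\tau=\tr(N+N^*-I)\in(0,\infty],\qquad \bar h=\max\{\re z: z\in\sigma(N)\}.
\]
If $\tau<\infty$, then $N+N^*-I$ is compact and injective. Hence $N$ has an
orthonormal eigenbasis, its eigenvalues $d_i$ satisfy
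$\sum_i(2\re d_i-1)=\tau$, and $\frac12<\bar h<1$.

Covariances refer to the real inner product $(x,y)=\re\langle x,y\rangle$. Let
$C$ be the covariance operator of $\e_0$ and $W$ a two-sided Brownian motion with
covariance $C$. The limit process in \citet{D} has the moving average form
\begin{equation}\label{G}
G(t)=\int_{-\infty}^t\Big(\int_{\max(s,0)}^t(v-s)^{-N}dv\Big)dW(s).
\end{equation}
The inner integral is given by the functional calculus, and the outer one exists
by (A1). We write $Y_n=n^{-H}S_n$ and $G=G(1)$. By self-similarity,
$\tv(Y_n,G)=\tv(S_n,G(n))$.

Finally, define the trace class operator $\Gamma$ and its Cameron--Martin norm by
\[
\Gamma=\int_1^\infty y^{-N}Cy^{-N^*}dy,\qquad
\kn v=\sup\{(v,x):(\Gamma x,x)\le1\}.
\]
The vectors of finite norm form a real Hilbert space $\K$. We denote its inner
product by $[\cdot,\cdot]$.

\begin{theorem}\label{thm1}
Suppose that $\tau<\infty$. Then $E\kn{\e_0}^2\le2\tau$ and $N$ acts boundedly on
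$\K$. Put
\[
\kappa=E\int_1^\infty\!\!\int_1^\infty[y^{-N}\e_0,z^{-N}\e_1]^2\,
1\{y<\kn{\e_0}^2,\ z<\kn{\e_1}^2\}\,dy\,dz .
\]
\begin{itemize}
\item[(a)] If $\kappa<\infty$, the law of every $Y_n$ is absolutely continuous
with respect to that of $G$, and $\tv(Y_n,G)\to0$.
\item[(b)] If $\kappa=\infty$, then $Y_n$ and $G$ are singular for every $n$.
\item[(c)] If $E\kn{\e_0}^2\log_+\kn{\e_0}<\infty$, then $\kappa<\infty$. For
finite-dimensional innovations it suffices that
\begin{equation}\label{sqrtlog}
E\|\e_0\|^2(\log_+\|\e_0\|)^{1/2}<\infty .
\end{equation}
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm2}
Suppose that $\tau<\infty$ and $E\kn{\e_0}^3<\infty$. Then
\[
\tv(Y_n,G)=O(n^{\bar h-1}).
\]
This is the exact order if $\bar h$ is an eigenvalue of $N$, in particular if $N$
is self-adjoint. The moment condition holds whenever $\tau<\infty$ and
\begin{equation}\label{L3}
E|(\e_0,x)|^3\le c\,\big(E(\e_0,x)^2\big)^{3/2}\quad\text{for all }x\in\Hi .
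\end{equation}
\end{theorem}

Condition \eqref{L3} covers finite-dimensional innovations with a third moment,
all Gaussian innovations, and all Rademacher series $\sum_i\pm\varphi_i$. The
next theorem gives the negative results.

\begin{theorem}\label{thm3}
Suppose that the innovations are finite-dimensional, and let $n\ge1$.
\begin{itemize}
\item[(a)] If $\tau=\infty$, then $Y_n$ and $G$ are singular.
\item[(b)] If $\dim\Hi=\infty$ and $0<s<t\le1$, then
$(n^{-H}\zeta_n(s),n^{-H}\zeta_n(t))$ and $(G(s),G(t))$ are singular.
\end{itemize}
\end{theorem}

Theorems~\ref{thm1} and~\ref{thm3} together yield the criterion.

\begin{corollary}\label{cor}
For finite-dimensional innovations satisfying \eqref{sqrtlog},
\[
\tv(n^{-H}S_n,G)\to0\quad\Longleftrightarrow\quad \tr(N+N^*-I)<\infty .
\]
\end{corollary}

Neither hypothesis of the corollary can be dropped.

\begin{proposition}\label{sharp}
{\rm(a)} For each $\beta\in(0,\frac12)$ there is an example with
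one-dimensional innovations, $\tau<\infty$ and
$E\|\e_0\|^2(\log_+\|\e_0\|)^\beta<\infty$ in which every $Y_n$ is singular to
$G$.

{\rm(b)} There is an example with infinite-dimensional Gaussian innovations and
$\tau=\infty$ in which $\tv(Y_n,G)\to0$.
\end{proposition}

\section{Application: Convolution operator}\label{appl}
\citet[Section 3]{D} illustrates her theorem with the kernel
$e^{-a|x|}+\frac12\delta(x)$, $a>4$, that is, with
\[
Nf(x)=\tfrac12f(x)+\int_\R e^{-a|x-y|}f(y)\,dy .
\]
This formula defines a self-adjoint operator on $L_2(\R)$, and also on the space
$L_2(\mathbb T)$ of $2\pi$-periodic functions. Its Fourier multiplier is
$\frac12+2a/(a^2+s^2)$, with $s\in\R$ and $s\in\Z$ respectively. Let
$\e_k=\xi_k\varphi$ with independent symmetric signs $\xi_k$ and $\varphi\ne0$.
Then (A1) says that $\varphi$ has a square integrable derivative.

On the line $N$ has no eigenvalues, so $\tau=\infty$ on every nonzero reducing
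subspace. On the circle
\[
\tau\le\sum_{s\in\Z}\frac{4a}{a^2+s^2}=4\pi\coth(\pi a),
\]
and $\bar h=\frac12+\frac2a$ if $\varphi$ has nonzero mean. Our theorems give the
following contrast.

\begin{corollary}
Let $N$ and $\e_k$ be as above, with $\varphi'$ square integrable. In $L_2(\R)$,
every $Y_n$ is singular to $G$. In $L_2(\mathbb T)$, every $Y_n$ has a density
with respect to the law of $G$, and if $\int_{\mathbb T}\varphi\ne0$, then
$\tv(Y_n,G)$ is of exact order $n^{2/a-1/2}$.
\end{corollary}

On the circle, each almost sure property of the function $G$ therefore holds for
every $Y_n$. Moreover, all Borel functionals converge in law, with no continuity
requirement. Examples are the location of the maximum of the modulus and the
number of zeros.

\section{Preliminary results}\label{prel}
The letter $c$ denotes positive constants that may depend on $N$ and the law of
$\e_0$, but not on $n$ unless we say so. Put $y_n=\lceil ny\rceil/n$ for
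$n\in\N$, put $y_\infty=y$, and define
\[
\Phi_n(y)=\int_{(y_n-1)_+}^{y_n}v_n^{-N}dv,\qquad y>0 .
\]
Collecting the coefficient of each innovation, we get
\begin{equation}\label{rep}
Y_n=\sum_{m=1}^\infty\eta_m,\quad \eta_m=n^{-1/2}\Phi_n(m/n)\e_{n+1-m},\qquad
G\overset{D}{=}\int_0^\infty\Phi_\infty(y)\,dW(y).
\end{equation}

For operators on $\K$ we write $\dagger$ for the adjoint, and $\kn\cdot$,
$\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms.
Also $v\otimes v=[v,\cdot\,]v$. Integrals of positive operators are understood as
quadratic forms. Recall that $[v,\Gamma x]=(v,x)$ for $v\in\K$, $x\in\Hi$. Let
$x_i$ be eigenvectors of $\Gamma$, scaled so that $(\Gamma x_i)$ is an
orthonormal basis of $\K$. Set $A=N-\frac12I$.

The first lemma shows that a finite trace places each innovation in $\K$.

\begin{lemma}\label{lemK}
Let $\tau<\infty$. Then $E\kn{\e_0}^2\le2\tau$, the operator $N$ is bounded on
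$\K$, and
\begin{equation}\label{growth}
\kn{y^{-N}}\le y^{-1/2}\quad(y\ge1),\qquad
\kn{y^{-N}}\le cy^{-\bar h}\quad(0<y\le1).
\end{equation}
The trace class operator $\Sigma=E\,\e_0\otimes\e_0$ on $\K$ satisfies
\begin{equation}\label{identity}
\int_1^\infty y^{-N}\Sigma\, y^{-N^\dagger}dy=I .
\end{equation}
\end{lemma}

\begin{lemma}\label{lemPhi}
Let $\tau<\infty$ and $n\in\N\cup\{\infty\}$. Then
\begin{equation}\label{Phi}
\kn{\Phi_n(y)}\le \frac{c}{(1+y)^{1/2}},\qquad
\kn{\Phi_n(y)-\Phi_\infty(y)}\le \frac{c\,n^{\bar h-1}}{(1+y)^{3/2}},
\end{equation}
\begin{equation}\label{Phitail}
\kn{y^N\Phi_n(y)-I}\le c/y\qquad(y\ge2).
\end{equation}
For $a\ge2$ and any measurable family $0\le\Sigma_y\le\Sigma$,
\begin{multline}\label{scale}
\Big\|a^A\Big(\int_a^\infty\Phi_n(y)\Sigma_y\Phi_n(y)^\dagger dy\Big)a^{A^\dagger}
-\int_1^\infty y^{-N}\Sigma_{ay}\,y^{-N^\dagger}dy\Big\|_1\\
\le\frac ca\sup_y\tr\Sigma_y .
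\end{multline}
\end{lemma}

The next lemma is Lindeberg's method for an infinite series. The Gaussian tail
supplies the smoothness that is usually required of the test function.

\begin{lemma}\label{lemL}
Let $\eta_m$ be independent centered elements of $\Hi$ with
$\sum_mE\|\eta_m\|^2<\infty$, and let $\Omega_m$ be events. Let $\gamma_m$ be
centered Gaussian elements, independent of each other and of $(\eta_m)$, with
$E(\gamma_m,x)^2=E(\eta_m,x)^21_{\Omega_m}$ for all $x$. Write $\|\cdot\|_{(m)}$
for the Cameron--Martin norm of $\sum_{j>m}\gamma_j$, and put
$Z_M=\sum_{m\le M}\eta_m+\sum_{m>M}\gamma_m$. Then, with an absolute constant,
\[
\tv\Big(Z_M,\sum_{m\ge1}\eta_m\Big)\le
c\sum_{m>M}E\big(\|\eta_m\|_{(m)}^31_{\Omega_m}
+\|\eta_m\|_{(m)}1_{\Omega_m^c}\big),\qquad M\ge0 .
\]
\end{lemma}

We say that a centered element $Z$ of $\Hi$ has \emph{relative covariance}
$T\in L(\K)$ if $T\ge0$ and $E(Z,x)^2=[T\Gamma x,\Gamma x]$ for all $x$. Then $Z$
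lies in the closure of $\K$ and is determined by the coordinates $(Z,x_i)$, whose
covariance matrix is $T$.

We use three standard facts about centered Gaussian sequences $Z,Z'$ whose
covariance matrices $T,T'$ are bounded and boundedly invertible on $\ell^2$.
Translating $Z$ by a vector of $\ell^2$ gives an equivalent law
(Cameron--Martin). The laws of $Z$ and $Z'$ are equivalent if
$\|T-T'\|_2<\infty$ (Feldman--H\'ajek); see \citet{Bo} for both. Finally,
\begin{equation}\label{gauss}
\tv(Z,Z')\le\tfrac32\|T^{-1}\|_{op}\,\|T-T'\|_2 .
\end{equation}
In finite dimension this follows from \citet[Theorem 1.1]{DMR}. It extends to
sequences because $\tv$ is the supremum of the distances between
finite-dimensional marginals.

The last lemma is of M\"untz type. For finite-dimensional innovations write
$(Cx,x)=\sum_{j=1}^r(b_j,x)^2$ with $b_j\in\Hi$. Let $\Hi_c$ be the union of the
spaces $\mathsf P(B)\Hi$ over compact subsets $B$ of the open strip. For
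$x\in\Hi_c$, $a>0$ and $\theta\in\{0,1\}$ put
\[
g_x(y)=\big((y^{-N}b_j,x)\big)_{j\le r}\in\R^r,\qquad
\|g\|_{a,\theta}^2=\int_a^\infty\big(|g(y)|^2+|yg'(y)|^2\big)\frac{dy}{y^{2\theta}}.
\]

\begin{lemma}\label{lemM}
Let the innovations be finite-dimensional. Suppose that $\theta=0$ and
$\tau=\infty$, or that $\theta=1$ and $\dim\Hi=\infty$. Then for all $a>0$ and
$\lambda\ge1$ there is a unit vector $w\in\R^r$ such that $y^{-\lambda}w$ lies in
the $\|\cdot\|_{a,\theta}$-closure of $\{g_x:x\in\Hi_c\}$.
\end{lemma}

\section{Proofs of the main results}\label{proofs}
We begin with estimates that are common to Theorems~\ref{thm1} and~\ref{thm2}.
Let $\tau<\infty$. Take $\eta_m$ from \eqref{rep}, put
$\Omega_m=\{\kn{\e_{n+1-m}}^2\le n+m\}$, and let $\gamma_m$ and $Z_M$ be as in
Lemma~\ref{lemL}. With $\rho=\kn{\e_0}$ define
\[
e_k=E\big(k^{-3/2}\rho^31\{\rho^2\le k\}+k^{-1/2}\rho1\{\rho^2>k\}\big),\qquad
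L_n=E\rho^2\min(1,\rho/\sqrt n).
\]
Summing over $k$ inside the expectation gives
\begin{equation}\label{ek}
\sum_{k>n}e_k\le cL_n,
\end{equation}
and $L_n\to0$ because $E\rho^2<\infty$. Next let
\[
\Theta_y=E\,\e_0\otimes\e_01\{\rho^2>y\},\qquad
\Delta_k=\int_1^\infty y^{-N}\Theta_{ky}\,y^{-N^\dagger}dy\quad(k\ge1).
\]
Then $\|\Delta_k\|_2^2$ is given by the formula for $\kappa$, with $ky$ and $kz$
in place of $y$ and $z$ in the indicator. So $\|\Delta_1\|_2^2=\kappa$, and if
$\kappa<\infty$, then $\|\Delta_k\|_2\to0$ by dominated convergence. Moreover,
\[
k^{-A}\Delta_kk^{-A^\dagger}=\int_k^\infty y^{-N}\Theta_y\,y^{-N^\dagger}dy
\]
differs from $\Delta_1$ by a trace class operator. So if $\kappa=\infty$, then no
$\Delta_k$ is Hilbert--Schmidt.

The relative covariances of $Y_n$, $G$ and $\sum_{j>m}\gamma_j$ are $T_n$,
$T=T_\infty$ and $\tilde T_n(m/n)$, where
\begin{align*}
T_n&=\int_0^\infty\Phi_n(y)\Sigma\,\Phi_n(y)^\dagger dy,\\
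\tilde T_n(a)&=\int_a^\infty\Phi_n(y)\big(\Sigma-\Theta_{n+\lceil ny\rceil}\big)
\Phi_n(y)^\dagger dy .
\end{align*}
By \eqref{identity}, \eqref{Phi} and \eqref{scale} these operators are bounded.
Taking $a$ large in \eqref{scale} shows that $T\ge cI$. By \eqref{Phi},
\begin{equation}\label{TnT}
\|T_n-T\|_1\le cn^{\bar h-1}.
\end{equation}
Put $D_n=T_n-\tilde T_n(0)$. We split its integral at $y=2$, use \eqref{Phi} on
the first part and \eqref{scale} on the second, and obtain
\begin{equation}\label{Dn}
\|2^AD_n2^{A^\dagger}-\Delta_n'\|_1\le c\tr\Theta_n\le cL_n,\qquad
\Delta_{4n}\le\Delta_n'\le\Delta_n .
\end{equation}
Here $\Delta_n'=\int_1^\infty y^{-N}\Theta_{n+\lceil2ny\rceil}\,y^{-N^\dagger}dy$,
and the last two inequalities hold because $ny\le n+\lceil2ny\rceil\le4ny$ for
$y\ge1$.

\begin{proof}[Proof of Theorem~\ref{thm1}]
The first assertions are contained in Lemma~\ref{lemK}.

(a) Since $\Theta_{n+\lceil ny\rceil}\le\Theta_y$, \eqref{identity} and
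\eqref{scale} give
$a^A\tilde T_n(a)a^{A^\dagger}\ge I-\Delta_a-(c/a)I$. Hence there is $a_0\ge2$,
independent of $n$, such that
\begin{equation}\label{lower}
\tilde T_n(a)\ge\tfrac12a^{-A}a^{-A^\dagger}\qquad(a\ge a_0).
\end{equation}
As $\tilde T_n(a)$ decreases in $a$, it is invertible for every $a\ge0$. Take
$a=\max(a_0,m/n)$. For $v\in\K$ and $x\in\Hi$,
\[
(v,x)=[a^Av,a^{-A^\dagger}\Gamma x]\le
\sqrt2\,\kn{a^Av}\,[\tilde T_n(m/n)\Gamma x,\Gamma x]^{1/2},
\]
so $\|v\|_{(m)}\le\sqrt2\kn{a^Av}$. Furthermore
$\kn{a^A\Phi_n(m/n)}\le c(1+m/n)^{-1/2}$. This follows from \eqref{Phi} if
$a=a_0$, and from \eqref{Phitail} if $a=m/n$. Therefore
\[
\|\eta_m\|_{(m)}\le c(n+m)^{-1/2}\kn{\e_{n+1-m}},
\]
and Lemma~\ref{lemL} with \eqref{ek} yields
\begin{equation}\label{ZM}
\tv(Z_M,Y_n)\le cL_{n+M}.
\end{equation}
The element $Z_0$ is Gaussian with relative covariance $T_n-D_n$. From
\eqref{gauss}, \eqref{TnT}, \eqref{Dn} and \eqref{ZM} we conclude that
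\begin{equation}\label{bound}
\tv(Y_n,G)\le c\big(n^{\bar h-1}+L_n+\|\Delta_n\|_2\big)\longrightarrow0 .
\end{equation}

Now fix $n$. Given $\eta_1,\dots,\eta_M$, the element $Z_M$ is Gaussian with mean
in $\K$. Its relative covariance $\tilde T_n(M/n)$ is invertible and differs from
$T$ by a Hilbert--Schmidt operator. So the law of $Z_M$ is equivalent to that of
$G$. Letting $M\to\infty$ in \eqref{ZM} proves absolute continuity.

(b) Fix $n$. Put $\mu_m=E\eta_m1_{\Omega_m}=-E\eta_m1_{\Omega_m^c}$,
$\eta_m'=\eta_m1_{\Omega_m}-\mu_m$, $Y'=\sum_m\eta_m'$ and $U=Y_n-Y'$. By
\eqref{Phi}, $\kn{\eta_m}\le c(n+m)^{-1/2}\kn{\e_{n+1-m}}$. So \eqref{ek} shows
that
\[
\sum_m\kn{\mu_m}<\infty,\qquad E\kn U<\infty,\qquad
\sum_mE\kn{\eta_m'}^4<\infty .
\]
The relative covariance of $Y'$ is $T'=T_n-D_n-\sum_m\mu_m\otimes\mu_m$. Since
$\Delta_{4n}$ is not Hilbert--Schmidt, \eqref{TnT} and \eqref{Dn} show that
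$T-T'$ is not Hilbert--Schmidt either.

We separate the two laws by quadratic forms. Let $M$ be a symmetric matrix with
finitely many nonzero entries and $\|M\|_2=1$. We let it act on the coordinates
$(v,x_i)$ and put $q(v)=\sum_{i,j}M_{ij}(v,x_i)(v,x_j)$. Then $Eq(G)=\tr MT$,
$\Var q(G)\le2\kn T^2$ and $Eq(Y')=\tr MT'$. If $C_m$ is the covariance of
$\eta_m'$ in $\K$, independence gives
\begin{align*}
\Var q(Y')&=\sum_m\Var q(\eta_m')+2\sum_{m\ne l}\tr(MC_mMC_l)\\
&\le\sum_mE\kn{\eta_m'}^4+2\kn{T'}^2 .
\end{align*}
Also $|q(Y_n)-q(Y')|\le2\kn U\kn{MY'}+\kn U^2$ and $E\kn{MY'}^2\le\kn{T'}$. Thus
$q(G)-\tr MT$ and $q(Y_n)-\tr MT'$ are bounded in probability, uniformly in $M$.
But $\sup_M\tr M(T-T')=\infty$. Hence $\tv(Y_n,G)=1$.

(c) By \eqref{growth}, $\kappa\le(E\rho^2\log_+\rho^2)^2$. Now let the
innovations be finite-dimensional. On the range of $C$ the norms $\|\cdot\|$ and
$\kn\cdot$ are equivalent, and $w\otimes w\le c\kn w^2\Sigma$. For $w$ in this
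range, \eqref{identity} gives
\[
\int_1^\infty[v,z^{-N}w]^2dz\le c\kn v^2\kn w^2,\qquad v\in\K .
\]
Take $v=y^{-N}\e_0$ and $w=\e_1$, and integrate over $y$ using \eqref{growth}.
The double integral in $\kappa$ is then at most
$c\kn{\e_0}^2\kn{\e_1}^2\log_+\kn{\e_0}$. The same holds with $\e_0$ and $\e_1$
exchanged. The geometric mean of the two bounds yields
$\kappa\le c\,(E\rho^2(\log_+\rho)^{1/2})^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Under \eqref{L3}, Minkowski's inequality applied to $\rho^2=\sum_i(\e_0,x_i)^2$
gives $(E\rho^3)^{2/3}\le cE\rho^2<\infty$. If $E\rho^3<\infty$, then
\[
L_n\le cn^{-1/2},\qquad
\|\Delta_n\|_2\le\int_1^\infty y^{-1}\tr\Theta_{ny}\,dy\le cn^{-1/2}.
\]
Since $\bar h>\frac12$, the upper bound follows from \eqref{bound}.

Let $h=\bar h$ be an eigenvalue. By (A2) there is an eigenvector $x$ with
$E(\e_0,x)^2=1$. Let $\phi_n$ be the scalar kernel $\Phi_n$ with $h$ in place of
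$N$. Then $\Var(G,x)=\int\phi_\infty^2$ and, by \eqref{Dn},
$\Var(Z_0,x)=\int\phi_n^2+O(n^{-1/2})$. We have
\[
\sum_{j\le m}j^{-h}=\frac{m^{1-h}}{1-h}+\zeta_{\mathrm R}(h)+O(m^{-h}),
\]
where $\zeta_{\mathrm R}$ is the Riemann zeta function, which is negative on
$(0,1)$. Hence $n^{1-h}(\phi_n(y)-\phi_\infty(y))$ tends to
$\zeta_{\mathrm R}(h)$ for $y<1$ and to $0$ for $y>1$. By \eqref{Phi} and
dominated convergence,
\[
n^{1-h}\int_0^\infty(\phi_n^2-\phi_\infty^2)\,dy\longrightarrow
2\zeta_{\mathrm R}(h)\int_0^1\phi_\infty\,dy\ne0 .
\]
So the normal variables $(Z_0,x)$ and $(G,x)$ are at distance at least
$cn^{h-1}$ for large $n$. Since $\tv(Z_0,Y_n)=O(n^{-1/2})$ by \eqref{ZM}, the
lower bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Here constants may depend on $n$, $s$ and $t$. In case (a) put $\theta=0$, $s=0$,
$t=1$, $V_n=Y_n$ and $V=G$. In case (b) put $\theta=1$ and
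\[
V_n=n^{-H}\big(\zeta_n(t)/t-\zeta_n(s)/s\big),\qquad V=G(t)/t-G(s)/s .
\]
We show that $\Var(V_n,x)/\Var(V,x)$ takes arbitrarily small values. Since
$(V,x)$ is Gaussian, Chebyshev's inequality then gives $\tv(V_n,V)=1$, which
proves both parts.

We have $V_n=n^{-H}\sum_{k=1}^n\alpha_kX_k$ with real $\alpha_k$, and
$\sum_k\alpha_k=0$ in case (b). For $x\in\Hi_c$, with $g_x=0$ on $(-\infty,0]$,
\begin{equation}\label{up}
\Var(V_n,x)=n^{-3}\sum_{m\ge1}\Big|\sum_{k=1}^n\alpha_k\,
g_x\Big(\frac{m-n+k}n\Big)\Big|^2\le c\|g_x\|_{1/n,\theta}^2 .
\end{equation}
Indeed, $|g(j/n)|^2\le c\int_{j/n}^{(j+1)/n}(|g|^2+|g'|^2)$ for $j\ge1$. This
settles case (a), and the terms with $m<n$ in case (b). For $m\ge n$ in case (b),
the squared inner sum is at most $c\int_{(m-n+1)/n}^{m/n}|g_x'|^2$, because the
$\alpha_k$ sum to zero.

Fix $a>0$ with $2a<\min(1/n,t-s)$. Keeping only the increments of $W$ on
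$(t-2a,t-a)$ in \eqref{G}, we get
\begin{equation}\label{down}
\Var(V,x)\ge Q(g_x),\qquad
Q(g)=\min_{b\in\R^r}\int_a^{2a}\Big|b+\int_a^yg(v)\,dv\Big|^2dy .
\end{equation}
Both $Q$ and $\|\cdot\|_{1/n,\theta}$ are continuous for $\|\cdot\|_{a,\theta}$.
By Lemma~\ref{lemM}, the functions $g_x$ approximate $g(y)=(ny)^{-\lambda}w$ in
this norm, and
\[
\|g\|_{1/n,\theta}^2\le c\lambda^2,\qquad Q(g)\ge\frac{a^3}{12}(2na)^{-2\lambda}.
\]
Since $2na<1$, the ratio of these bounds tends to $0$ as $\lambda\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{sharp}]
(a) Fix $\beta<\beta'<\frac12$. Let $\xi$ be real and symmetric with $E\xi^2=1$,
and with a density proportional to $|x|^{-3}(\log|x|)^{-1-\beta'}$ for large
$|x|$. Then $E\xi^2(\log_+|\xi|)^\beta<\infty$. Let $N$ be diagonal with the
simple eigenvalues
\[
\tfrac12+\delta_l+ik2^{-l},\qquad \delta_l=l^{-2}2^{-l-1},\quad l\ge1,\quad
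1\le k\le2^l .
\]
Then $\tau=\sum_l l^{-2}$. Put $\e_0=\xi\varphi$, where the coordinates of
$\varphi$ are nonzero and small enough for (A1). With
$f_x(u)=(e^{-uA}\varphi,x)$ we have
\[
\kn{\Gamma x}^2=\int_0^\infty f_x^2\,du,\qquad
[\Delta_1\Gamma x,\Gamma x]=\int_0^\infty f_x^2\,\psi\,du,
\]
where $\psi(u)=E\xi^21\{\xi^2\kn\varphi^2>e^u\}\ge c(1+u)^{-\beta'}$.

Let $x\ne0$ belong to the span of the eigenvectors with index $l$. Then
$e^{\delta_lu}f_x(u)$ is a nonzero function with period $u_l=2\pi/\delta_l$. So
$[0,u_l]$ carries the fraction $1-e^{-4\pi}$ of $\int_0^\infty f_x^2$. It follows
that $[\Delta_1v,v]\ge cu_l^{-\beta'}\kn v^2$ on a subspace of dimension
$2^{l+1}$. Hence $\kappa\ge c\,2^lu_l^{-2\beta'}$ for all $l$. Thus
$\kappa=\infty$, and Theorem~\ref{thm1}(b) applies.

(b) Let $N$ be diagonal with eigenvalues $h_i=\frac12+\frac1{4i}$, $i\ge1$. Let
$\e_0$ have independent real Gaussian coordinates with variances $2^{-i}$. Then
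(A1) and (A2) hold and $\tau=\infty$. The coordinates of $Y_n$ and of $G$ are
independent, with variances $2^{-i}v_n(h_i)$ and $2^{-i}v_\infty(h_i)$, where
$v_n(h)=\int\phi_n^2$ as above. The scalar functions $y^{-h_i}$ satisfy
\eqref{growth} with $c=1$ and $\bar h=\frac34$. So the proof of \eqref{Phi} gives
$|v_n(h_i)-v_\infty(h_i)|\le cn^{-1/4}$, uniformly in $i$. Also
$v_\infty(h_i)\ge\int_1^\infty y^{-2h_i}dy=2i$. We divide the coordinates by the
standard deviations of those of $G$ and apply \eqref{gauss}. This gives
$\tv(Y_n,G)\le cn^{-1/4}(\sum_i i^{-2})^{1/2}$.
\end{proof}

\appendix
\section{Proofs of the preliminary results}

\begin{proof}[Proof of Lemma~\ref{lemK}]
Let $P_D$ be the projection onto the first $D$ eigenvectors of $N$. Let $\K_D$ be
the range of $\Gamma_D=P_D\Gamma P_D$, with inner product
$[v,w]_D=(\Gamma_D^{-1}v,w)$ and norm $\|\cdot\|_D$. It is the smallest
$N$-invariant real subspace that contains $P_D\e_0$ almost surely. With the value
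$\infty$ outside $\K_D$,
\[
\|P_Dv\|_D=\sup\{(v,x):x\in P_D\Hi,\ (\Gamma x,x)\le1\}\uparrow\kn v .
\]
Since $P_D$ commutes with $N$, it suffices to prove the bounds on $\K_D$ with
constants independent of $D$.

Let $\Sigma_D$ be the covariance of $P_D\e_0$ in $\K_D$, and take adjoints in
$\K_D$. After the substitution $y=e^u$, the definition of $\Gamma$ reads
$\int_0^\infty e^{-uA}\Sigma_De^{-uA^\dagger}du=I$. Integrating the derivative of
the integrand gives
\begin{equation}\label{lyap}
A+A^\dagger=\Sigma_D\ge0 .
\end{equation}
The eigenvalues of the complexification of $A|_{\K_D}$, counted with
multiplicity, are among the $2D$ numbers $d_i-\frac12$ and $\bar d_i-\frac12$,
$i\le D$. Hence
\[
E\|P_D\e_0\|_D^2=\tr\Sigma_D=2\tr A|_{\K_D}\le2\tau .
\]
Choose an orthonormal basis of the complexification in which $A$ is upper
triangular. The diagonal entries are bounded by the norm $\|A\|_{op}$ of $A$ on
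$\Hi$. By \eqref{lyap}, the entries above the diagonal are those of $\Sigma_D$.
So $\|A\|_D\le\|A\|_{op}+\|\Sigma_D\|_2\le\|A\|_{op}+2\tau$. Equation
\eqref{lyap} also shows that $e^{-uA}$ is a contraction for $u\ge0$, which is the
first bound in \eqref{growth}.

For the second, choose $D_0$ with
$\beta=\sum_{i>D_0}(2\re d_i-1)<\bar h-\frac12$, and let $D\ge D_0$. The subspace
$\K'=\K_D\cap\ker P_{D_0}$ is invariant under $A$. For $A'=A|_{\K'}$, the
operator $A'+A'^\dagger$ is nonnegative by \eqref{lyap}. Its trace is at most
$2\beta$, by the same count of eigenvalues. Hence $\|e^{uA'}\|_D\le e^{\beta u}$
for $u\ge0$.

Let $p$ be the real monic polynomial whose roots are simple and are the distinct
numbers among $d_i-\frac12$ and $\bar d_i-\frac12$, $i\le D_0$. Then $p(A)$ maps
$\K_D$ into $\K'$. The function $f(u)=e^{uA}v$ solves
\[
p(d/du)f=e^{uA'}p(A)v,\qquad f^{(k)}(0)=A^kv .
\]
The initial values are $O(\|v\|_D)$ and the right-hand side is
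$O(e^{\beta u}\|v\|_D)$, uniformly in $D$. The roots of $p$ are simple with real
parts at most $\bar h-\frac12$. Variation of constants therefore gives
$\|f(u)\|_D\le ce^{(\bar h-1/2)u}\|v\|_D$ for $u\ge0$. With $y=e^{-u}$ this is the
second bound in \eqref{growth}.

Finally, for $w=\Gamma x$ we have
$\int_1^\infty E[y^{-N}\e_0,w]^2dy=(\Gamma x,x)=\kn w^2$. Such $w$ are dense in
$\K$, and the left-hand side is a bounded quadratic form by Fatou's lemma. This
proves \eqref{identity}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemPhi}]
For $y\ge2$, the operator $y^N\Phi_n(y)$ is an average of operators $(v/y)^{-N}$
with $|v-y|\le1$. Since $N$ is bounded on $\K$, this gives \eqref{Phitail}. The
first bound in \eqref{Phi} follows from \eqref{growth} and \eqref{Phitail},
because $\bar h<1$.

The derivative of $v^{-N}$ has norm at most $cv^{-1-\bar h}$ for $v\le3$, and at
most $cv^{-3/2}$ for $v\ge1$. For $y\ge3$ we can write
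$\Phi_n(y)=\int_{y-1}^y\tilde v^{-N}dv$ with $v\le\tilde v\le v+2/n$. So
$\kn{\Phi_n(y)-\Phi_\infty(y)}\le cn^{-1}y^{-3/2}$. For $y\le3$ the two domains of
integration differ by at most two intervals of length at most $1/n$. The norm of
the difference is therefore at most
\[
c\int_0^{1/n}v^{-\bar h}dv+\frac cn\int_{1/n}^3v^{-1-\bar h}dv\le cn^{\bar h-1}.
\]

For \eqref{scale}, write $\Phi_n(y)=y^{-N}(I+R(y))$ and replace $y$ by $ay$. The
first operator in \eqref{scale} becomes
\[
\int_1^\infty y^{-N}(I+R(ay))\Sigma_{ay}(I+R(ay))^\dagger y^{-N^\dagger}dy .
\]
By \eqref{growth} and \eqref{Phitail}, the terms containing $R$ have trace norm
at most $c\sup_y\tr\Sigma_y\int_1^\infty y^{-1}(ay)^{-1}dy$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemL}]
Let $\delta_m$ be the $m$th term on the right, which we may assume finite. Put
$R=\sum_{j>m}\gamma_j$ and write $|\cdot|$ for $\|\cdot\|_{(m)}$. By
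independence,
\[
\tv(Z_{m-1},Z_m)\le\tv(\gamma_m+R,\eta_m+R).
\]
Fix a Borel set $B$ and put $F(v)=P(R+v\in B)$. For $|v|<\infty$, the
Cameron--Martin formula reads
\[
F(tv)=E\,1_B(R)\exp\big(t\hat v-t^2|v|^2/2\big),
\]
where $\hat v$ is linear in $v$ and has law $\mathcal N(0,|v|^2)$. The $k$th
derivative in $t$ is bounded by $\sqrt{k!}\,|v|^k$, since the $k$th Hermite
polynomial has norm $\sqrt{k!}$. Define the bounded linear form
$\ell(v)=E1_B(R)\hat v$ and the bounded quadratic form
$q(v)=\frac12E1_B(R)(\hat v^2-|v|^2)$. Taylor's formula gives
\[
|F(v)-F(0)-\ell(v)|\le c|v|,\qquad |F(v)-F(0)-\ell(v)-q(v)|\le c|v|^3 .
\]
We apply the first bound to $\eta_m$ on $\Omega_m^c$ and the second on
$\Omega_m$. Since $E\ell(\eta_m)=0$,
\[
|EF(\eta_m)-F(0)-Eq(\eta_m)1_{\Omega_m}|\le c\delta_m .
\]
The element $\gamma_m$ is Gaussian in the Cameron--Martin space of $R$, and it
has the same second moments there as $\eta_m1_{\Omega_m}$. Hence
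$Eq(\gamma_m)=Eq(\eta_m)1_{\Omega_m}$ and
\[
E|\gamma_m|^3\le c(E|\gamma_m|^2)^{3/2}\le cE|\eta_m|^31_{\Omega_m}\le c\delta_m .
\]
It follows that $|EF(\eta_m)-EF(\gamma_m)|\le c\delta_m$ for every $B$. So
$\tv(Z_M,Z_{M'})\le c\sum_{m>M}\delta_m$ for all $M'>M$. As $M'\to\infty$, the
element $Z_{M'}$ converges to $\sum_m\eta_m$ in mean square. Total variation is
lower semicontinuous under weak convergence, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemM}]
Put $M=N+(\theta-\frac12)I$ and $\mu=\lambda+\theta-\frac12>0$. In both cases
$\tr(M+M^*)=\infty$. The substitution $f(u)=e^{(1/2-\theta)u}g(e^u)$ turns
$\|\cdot\|_{a,\theta}$ into a norm equivalent to that of the Sobolev space
$W^{1,2}(\log a,\infty)$. It turns $y^{-\lambda}w$ into $e^{-\mu u}w$, and $g_x$
into $f_x(u)=((e^{-uM}b_j,x))_{j\le r}$.

Let $\mathcal F$ be the closure of $\{f_x:x\in\Hi_c\}$ in
$L_2((0,\infty),\R^r)$. Suppose that it contains no function $e^{-\mu u}w$ with
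$w\ne0$. Then the values at $\mu$ of the Laplace transforms of the elements of
$\mathcal F^\perp$ span $\R^r$. So there are $r$ elements of $\mathcal F^\perp$
whose Laplace transforms form the rows of a matrix $F(z)$ with
$\det F(\mu)\ne0$. The entries of $F$ lie in the Hardy space $H^2$ of the right
half-plane. Hence $\det F$ is a nonzero quotient of bounded analytic functions.
By the Blaschke condition \citep[Chapter II]{Ga}, its zeros in any bounded part
of the half-plane satisfy $\sum\re z<\infty$, counted with multiplicity.

Orthogonality to all $f_x$ means that
\[
\sum_{j=1}^rF_{kj}(M)\mathsf P(B)b_j=0,\qquad k=1,\dots,r,
\]
for every compact subset $B$ of the strip. Multiplying by the adjugate matrix
gives $(\det F)(M)\mathsf P(B)b_j=0$. So each $b_j$ is a sum of eigenvectors of
$M$ whose eigenvalues are zeros of $\det F$. By (A2), these components span
$\Hi$. In particular, the eigenspace at $z$ is spanned by the components of
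$b_1,\dots,b_r$ at $z$, and these satisfy the linear relations given by the rows
of $F(z)$. Its dimension is therefore at most $r-\operatorname{rank}F(z)$, which
is at most the order of the zero of $\det F$ at $z$. Since $M$ is bounded, we get
$\tr(M+M^*)<\infty$, a contradiction.

Thus $f_{x_k}\to e^{-\mu u}w$ in $L_2(0,\infty)$ for some unit vector $w$ and
some sequence $x_k\in\Hi_c$. The map
$f\mapsto(1+\mu)\int_0^\infty e^{-v}f(\cdot+v)\,dv$ is bounded from $L_2$ to
$W^{1,2}$. It fixes $e^{-\mu u}w$ and sends $f_x$ to $f_{x'}$, where
$x'=(1+\mu)(I+M^*)^{-1}x\in\Hi_c$. So we may assume convergence in
$W^{1,2}(0,\infty)$. Finally, replacing $x$ by $a^{-\mu}a^{M^*}x$ replaces
$f_x(u)$ by $a^{-\mu}f_x(u-\log a)$. This gives convergence to $e^{-\mu u}w$ in
$W^{1,2}(\log a,\infty)$.
\end{proof}

\end{document}
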